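# On the Gap between Prediction and Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictive model in the sense of Löhr and Ay compresses the past of a stationary process into a random memory state from which the future can be sampled. Every stationary hidden Markov model provides such a memory, with the same entropy. We show that the converse fails in an extreme way. There are ergodic processes on four letters with predictive memories of arbitrarily small entropy for which every exact countable-state generator needs, outside a set of times of logarithmic density zero, asymptotically as much state entropy as a machine that records its entire output. Generating many copies in parallel does not help. If an error of $1/2$ in total variation over $T$ steps is allowed, the average state entropy still grows at least like a power of $T$.

We then determine, for finite-alphabet processes of full support, which rates of memory loss guarantee a stationary generator. Suppose that the last $n$ symbols determine the probabilities of all future words up to a factor $e^{\pm\delta_n}$, with $\delta_n$ non-increasing. Countably many states suffice if $\sum\delta_n/n<\infty$, and finite state entropy suffices if $\sum\delta_n<\infty$. Both conditions on the rate are sharp, even among processes with arbitrarily small predictive memory.

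*Keywords:* hidden Markov models, computational mechanics, generative complexity, common information, Markov representation

# 1 Introduction

## 1.1 Two measures of memory and their relation

Computational mechanics measures the memory of a stationary process by the entropy of its causal states [Crutchfield and Young, 1989, Shalizi and Crutchfield, 2001]. In [Löhr and Ay, 2008] it is shown that much less may be needed if the memory only has to support *sampling* the future with the correct conditional distribution. Such a memory is called predictive. Let $C_{\mathrm{pred}}$ be the infimum of the entropies of predictive memories of the infinite past. Let $C_{\mathrm{gen}}$ be the generative complexity of [Löhr, 2012], the infimum of the state entropies of stationary hidden Markov models (HMMs) of the process. The results of Löhr and Ay give

$$I(\text{past}:\text{future})\;\le\;C_{\mathrm{pred}}\;\le\;C_{\mathrm{gen}}. \tag{1}$$

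For finite state sets, predictive models and generators need the same number of states. For Markov chains, the second inequality in (1) is an equality (see Section 2.1). This suggests that the memory needed to generate a process is essentially the memory needed to connect its past with its future.

We show that, in terms of entropy, this is false. A predictive memory has to be small at one time, whereas a generator has to be small again and again. For every $\alpha>0$, Theorem 3.1 provides an explicit ergodic process on four letters with $C_{\mathrm{pred}}<\alpha$ and the following properties.

1. It has no stationary HMM with countably many states.
2. For non-stationary HMMs with countably many states, storing the complete output is asymptotically optimal, outside a set of times of logarithmic density zero. The same holds per copy when independent copies are generated together.
3. For large $T$, generating $T$ symbols up to total variation $1/2$ requires average state entropy at least $T^{1/21}$.

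One therefore needs a different criterion for the existence of good generators. Theorem 4.2 gives one for processes of full support, in terms of the rate at which the last $n$ symbols become a sufficient statistic. It identifies exactly the rates that guarantee a stationary HMM with countably many states, and exactly those that guarantee $C_{\mathrm{gen}}<\infty$.

Section 1.2 explains the mechanism behind the gap in a finite example, and Section 1.3 discusses earlier work. Section 2 constructs small predictive memories, and Sections 3 and 4 prove the two theorems. In the appendix we show that our examples have stationary *quantum* generators of arbitrarily small entropy.

## 1.2 The mechanism in a simple case

Call a discrete variable *splitting* if past and future are conditionally independent given it. Splitting variables yield predictive memories (Proposition 2.3). Now suppose that a process announces the joint occurrence of two rare events that lie next to each other in time. Wherever we cut the time axis, one of the two events lies entirely on one side. That side can almost always rule out the announcement on its own. A generator, however, cannot rely on the second event while passing through the first, and also on the first while passing through the second.

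**Example 1.1.** Let $U_1,\dots,U_4$ be independent and uniform on $q\ge10$ letters. Put $F=1$ if $U_1=U_2$ and $U_3=U_4$, and $F=0$ otherwise. The four outputs are $U_1,U_2,U_3,(U_4,F)$. The following variables split the sequence after the first, second and third output, respectively:

- $U_1$ if $U_3=U_4$, and a blank otherwise;
- the indicator of $U_1=U_2$;
- $U_3$ if $U_1=U_2$, and a blank otherwise.

Each has entropy $O(q^{-1}\ln q)$.

Consider a generator with states $M_1$ and $M_3$ after the first and third output. Let $V$ be the set of first outputs compatible with $M_1$. Let $V'$ be the set of letters $u$ such that $M_3$ can emit $(u,0)$. If $U_2\in V$ and $U_3\in V'$ had positive probability, we could splice runs and obtain $U_1=U_2$, $U_3=U_4$ and $F=0$. Hence, whenever $F=0$,

$$(U_1,U_2)\in V\times V^c\qquad\text{or}\qquad(U_3,U_4)\in V'^c\times V'.$$

One of these events has probability at least $0.495$. It would have probability at most $1/4$ if the corresponding state were independent of the outputs. By the data processing inequality, $M_1$ or $M_3$ has entropy greater than $1/10$, however large $q$ is. ◊

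In Section 3 we replace equality by a rare relation that cannot be ruled out without knowing almost a whole block, and we impose the construction at all positions and on all large scales.

## 1.3 Earlier work: Common information and Markov representations

The least entropy of a splitting variable is the common entropy of [Kumar et al., 2014], a one-shot relative of the common information of [Wyner, 1975]. Minimal generators of binary Markov chains were found in [Ruebeck et al., 2018]. Under a finite rank assumption, [Fox and Rubin, 1969] construct countably many Markovian states at any finite set of prescribed times.

Our splicing arguments are the rectangle arguments of communication complexity [Kushilevitz and Nisan, 1997]. For nondeterministic automata, it is known that bounds obtained from a single cut can be far below the true number of states [Hromkovič et al., 2009]. A gap between prediction and generation for HMM sources appears in [Feng and Meng, 2026]. It concerns generators with deterministic updates, is logarithmic in the horizon, and disappears when hidden randomness is allowed. Our lower bounds allow arbitrary hidden randomness.

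A strongly mixing, countably valued process without a representation by a Harris chain was constructed in [Berbee and Bradley, 1984]. Thus non-existence of a stationary HMM is not new in itself. The point of Theorem 3.1 is the size of the lower bound in the presence of an almost trivial splitting variable.

On the positive side, regenerative or Markov representations are known for Hölder Gibbs states [Lalley, 1986] and for chains with summable variations [Berbee, 1987]; see also [Comets et al., 2002]. Theorem 4.2 complements these results without containing them. Its first condition allows variations of order $(\ln n)^{-2}$. Its converse part shows that the condition of [Walters, 1978], which here amounts to $\delta_n\to0$, does not ensure a representation by a stationary countable Markov chain.

# 2 Predictive memories of small entropy

## 2.1 Generators and predictive models

Throughout, $X_{\mathbb Z}$ is a stationary process on a finite alphabet $\mathsf D$. Intervals are discrete and entropies are in nats. For words $v,w$ we write $P(w)=\mathbb P(X_{[1,|w|]}=w)$ and $P(v\mid w)=P(wv)/P(w)$. The next two definitions follow [Löhr and Ay, 2008].

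**Definition 2.1 (HMM).** An *HMM* consists of a countable set $\mathsf M$, a Markov kernel $\mathsf{gen}\colon\mathsf M\to\mathcal P(\mathsf D\times\mathsf M)$ and a distribution $\mu$ of the initial state $M_0$. The pair $(\widetilde X_t,M_t)$ is drawn from $\mathsf{gen}(M_{t-1})$. The HMM *generates* $X$ if $\widetilde X_{\mathbb N}$ has the law of $X_{\mathbb N}$, and we then drop the tilde. It is *stationary* if every $M_t$ has law $\mu$.

A non-stationary HMM can keep the time in its state at no cost in entropy, so time-dependent kernels are covered. We use the Markov property in the following form. Given the states at finitely many times, the output segments delimited by these times are independent, and the law of each segment depends only on the adjacent given states.

**Definition 2.2 (predictive model).** A *predictive model* consists of a kernel $\mathsf{gen}$ as above and a kernel $\mathsf{mem}$ from histories to $\mathsf M$. For almost every history $x$, the output of $\mathsf{gen}$ started in $\mathsf{mem}(x)$ is required to have the conditional law of $X_{\mathbb N}$ given $x$. The *memory variable* is the state obtained by applying $\mathsf{mem}$ to the random history.

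**Proposition 2.3 (splitting variables as memories).** *Let $S$ be a countably valued variable such that $X_{-\mathbb N_0}$ and $X_{\mathbb N}$ are conditionally independent given $S$. Then there is a predictive model whose memory variable has entropy $H(S)$ for every finite or infinite history length.*

*Proof.* Take as states the pairs $(s,w)$ of a value of $S$ and a word. From $(s,w)$, emit $a$ and move to $(s,wa)$ with probability $\mathbb P(X_{|w|+1}=a\mid S=s,\,X_{[1,|w|]}=w)$. Let $\mathsf{mem}(x)$ choose $(s,\emptyset)$ with probability $\mathbb P(S=s\mid x)$. The predicted future has law $\sum_s\mathbb P(S=s\mid x)\,\mathbb P(X_{\mathbb N}\mid S=s)$, which is $\mathbb P(X_{\mathbb N}\mid x)$ by conditional independence. The memory variable is distributed as $(S,\emptyset)$. □

**Remark.** Conversely, a predictive memory of the infinite past splits the past from the predicted future. So $C_{\mathrm{pred}}$ is the infimum of $H(S)$ over splitting variables. If $X$ is a Markov chain, then $\mathsf{gen}(s;a,s')=\mathbb P(X_1=a\mid S=s)\,\mathbb P(S=s'\mid X_0=a)$ defines a stationary HMM of $X$ whose state has the law of $S$. In that case $C_{\mathrm{pred}}=C_{\mathrm{gen}}$.

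## 2.2 Flagged processes

All our examples have the alphabet $\{0,1\}^2$ and the following form. For $A\subseteq\{0,1\}^a$ write $p(A)=2^{-a}|A|$.

**Definition 2.4 (flagged process).** Let the *data* $U_t$, $t\in\mathbb Z$, be independent fair bits. A *test* is a pair of sets $A\subseteq\{0,1\}^a$ and $B\subseteq\{0,1\}^b$, and its length is $\ell=a+b$. It *fires* at time $t$ if the data in the *window* $[t-\ell+1,t]$ belong to the concatenation $AB$.

Fix a countable family of tests. Let the *flags* $F_t\in\{0,1\}$ be conditionally independent given $U$, where $\mathbb P(F_t=1\mid U)$ is a fixed measurable function of the set of tests that fire at $t$. We call $X_t=(U_t,F_t)$ a *flagged process* of *weight*

$$\kappa\;:=\;\sum_{\text{tests}}\ell^2\,\bigl(p(A)+p(B)\bigr).$$

A flagged process is a factor of an i.i.d. process, hence stationary and ergodic.

**Proposition 2.5 (small weight gives small memory).** *For every $\alpha>0$ there is $\kappa_0>0$ such that every flagged process of weight at most $\kappa_0$ has a splitting variable $S$ with $H(S)<\alpha$. This variable is a function of $U$. Together with $U_{[1,t]}$, it determines which tests fire at the times $1,\dots,t$.*

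*Proof.* Call a pair of a test and a time $t$ *crossing* if $1\le t<\ell$. If $t\le b$, the first $a$ sites of its window lie in the past. If $t>b$, the last $b$ sites lie in the future.

Let $L^-$ be the supremum of $\ell$ over the crossing pairs with $t\le b$ whose first $a$ data bits belong to $A$. Let $L^+$ be the supremum of $\ell$ over the crossing pairs with $t>b$ whose last $b$ data bits belong to $B$. Empty suprema are zero. Then $L^-$ depends only on $U_{-\mathbb N_0}$, $L^+$ depends only on $U_{\mathbb N}$, and $\mathbb EL^-+\mathbb EL^+\le\kappa$. Put

$$L:=\max\{L^-,L^+\},\qquad S:=\bigl(L^-,\,L^+,\,U_{[-L+1,0]}\bigr).$$

Each event $\{S=s\}$ is the intersection of an event of the past data with an event of the future data. Past and future data are therefore independent given $S$.

No crossing pair of length greater than $L$ fires. Hence the tests that fire at a time $t\ge1$ are determined by $S$ and $U_{[1,t]}$. Those that fire at times $t\le0$ are determined by the past data. Since the flags are conditionally independent given $U$, the variable $S$ splits $X$.

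An $\mathbb N_0$-valued variable with mean at most $\kappa$ has entropy at most $g(\kappa)=(1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa$. Thus $H(S)\le2g(\kappa)+\kappa\ln2$, which tends to zero with $\kappa$. □

# 3 How much does a generator have to remember?

## 3.1 A process that is easy to predict and hard to generate

**Theorem 3.1 (prediction versus generation).** *For every $\alpha>0$ there is a stationary ergodic process $X$ on four letters, with $t\ln2\le H(X_{[1,t]})\le t\ln2+\alpha$ for all $t$, such that the following holds.*

1. *$X$ has a predictive model whose memory variable has entropy less than $\alpha$ for every finite or infinite history length.*

2. *No stationary HMM generates $X$. Moreover,*
$$\lim_{T\to\infty}\;\sup\;\frac1{\ln T}\sum_{t=1}^T\frac1t\left(1-\frac{H(M_t)}{k\,t\ln2}\right)^{\!+}=\;0, \tag{2}$$
*where the supremum runs over all $k\ge1$ and all HMMs on the alphabet $\mathsf D^k$ that generate $k$ independent copies of $X$.*

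3. *For all sufficiently large $T$, every HMM whose output $\widetilde X_{[1,T]}$ is within total variation distance $1/2$ of $X_{[1,T]}$ satisfies*
$$\frac1T\sum_{t=1}^TH(M_t)\;\ge\;T^{1/21}.$$

**Remark.** For $k=1$, (2) says that for each $\gamma>0$ the times with $H(M_t)<(1-\gamma)H(X_{[1,t]})$ have logarithmic density zero. The machine that records its output has $H(M_t)=H(X_{[1,t]})$, so the constant is optimal. A bound that is uniform over generators has to allow exceptional times. Indeed, for any prescribed $t$, a generator can draw the splitting variable for time $t$ in advance and discard everything else at that time.

We now define the process. Identify $\{0,1\}^s$ linearly with the field of $2^s$ elements, with product $*$. For large $s$ put $k_s=\lceil9\log_2s\rceil\le s$ and

$$G_s\;:=\;\bigl\{\,xy\;\bigm|\;x,y\in\{0,1\}^s,\ \text{the first $k_s$ bits of $x*y$ vanish}\,\bigr\}.$$

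Then $p(G_s)\le2^{-s}+2^{-k_s}\le2s^{-9}$. We need the standard two-source extractor estimate, as in [Chor and Goldreich, 1988].

**Lemma 3.2 (rectangles).** *For non-negative functions $f,g$ on $\{0,1\}^s$,*

$$\Bigl|\sum_{xy\in G_s}f(x)g(y)-2^{-k_s}\|f\|_1\|g\|_1\Bigr|\;\le\;2^{s/2}\|f\|_2\|g\|_2.$$

*In particular, a product set $R\subseteq\{0,1\}^s\times\{0,1\}^s$ that is disjoint from $G_s$ has $p(R)\le2^{2k_s-s}$.*

*Proof.* The indicator of $G_s$ is the average of $\chi(x*y)$ over $2^{k_s}$ additive characters $\chi$, one of which is trivial. For non-trivial $\chi$, the matrix $(\chi(x*y))_{x,y}$ has orthogonal rows and operator norm $2^{s/2}$. This proves the inequality. For the indicators of the two factors of $R$ it reads $2^{-k_s}|R|\le2^{s/2}|R|^{1/2}$. □

Take the tests

$$A=G_s,\quad B=G_r\{0,1\}^d\qquad\text{for}\quad s\ge s_0,\quad s\le r\le s^2,\quad0\le d<s,$$

and let $F_t=1$ exactly if some test fires at $t$. For each $s$ there are at most $s^3$ tests, each of length at most $3s^2$. Hence $\kappa\le36\sum_{s\ge s_0}s^{-2}$. Choose $s_0$ so large that Proposition 2.5 applies and $\mathbb P(F_0=1)\le\kappa\le1/100$.

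Part 1 of the theorem now follows from Propositions 2.3 and 2.5. The bounds on $H(X_{[1,t]})$ hold because $X_{[1,t]}$ contains $U_{[1,t]}$ and is a function of $(S,U_{[1,t]})$. By ergodicity,

$$\rho(s):=\mathbb P(F_1=\dots=F_s=1)\;\downarrow\;0.$$

## 3.2 Exact generation

The next lemma says that a generator cannot compress at two suitably spaced times of the same run. We regard sets of data words at specified positions as sets of data sequences, and measure them by the law of $U=U_{\mathbb N}$.

**Lemma 3.3 (two times).** *Consider an HMM that generates $X$. Let $s\ge s_0$, $3s\le t\le s^2$ and $r=t-2s$. There are sets $R(m)$ and $R'(m)$ of data sequences, for $m\in\mathsf M$, of measure at most $2^{2k_s-s}$ and $2^{2k_r-r}$ respectively, such that*

$$\mathbb P\bigl(U\in R(M_s)\ \text{ or }\ U\in R'(M_t)\bigr)\;\ge\;1-\rho(s).$$

*Proof.* Cut $U_{[1,t+r]}$ into consecutive blocks $Y_1,Y_2,Y_3,Y_4$ of lengths $s,s,r,r$. Let $\mathcal Z$ be the event that $F_{t+r+d}=0$ for some $0\le d<s$. It has probability $1-\rho(s)$. By the choice of tests,

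$$\mathbb P\bigl(Y_1Y_2\in G_s,\;Y_3Y_4\in G_r,\;\mathcal Z\bigr)=0. \tag{3}$$

Define

$$V(m):=\{y\mid\mathbb P(Y_1=y,\,M_s=m)>0\},\qquad V'(m):=\{y\mid\mathbb P(Y_4=y,\,\mathcal Z,\,M_t=m)>0\}.$$

Let $R(m)$ consist of the values $y_1y_2$ of $Y_1Y_2$ with $y_1\in V(m)$ and $V(m)y_2\cap G_s=\emptyset$. Let $R'(m)$ consist of the values $y_3y_4$ of $Y_3Y_4$ with $y_4\in V'(m)$ and $y_3V'(m)\cap G_r=\emptyset$. These are product sets disjoint from $G_s$ and $G_r$, so Lemma 3.2 bounds their measures.

Almost surely on $\mathcal Z$ we have $Y_1\in V(M_s)$ and $Y_4\in V'(M_t)$. Suppose that, with positive probability, $\mathcal Z$ occurs but neither event in the statement does. Then some value $(m,y_2,y_3,m')$ of $(M_s,Y_2,Y_3,M_t)$ has positive probability and admits $y_1\in V(m)$ and $y_4\in V'(m')$ with $y_1y_2\in G_s$ and $y_3y_4\in G_r$. Given $M_s=m$ and $M_t=m'$, the three events

$$\{Y_1=y_1\},\qquad\{Y_2Y_3=y_2y_3\},\qquad\{Y_4=y_4\}\cap\mathcal Z$$

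are independent and have positive probability. This contradicts (3). □

*Proof of Theorem 3.1, part 2.* Suppose that a stationary HMM generates $X$. Choose a finite set $\mathsf K$ of states with $\mu(\mathsf K)\ge3/4$. Lemma 3.3 with $t=3s$ gives

$$1-\rho(s)\le\tfrac12+2|\mathsf K|\,2^{2k_s-s},$$

which is false for large $s$.

Now take any HMM that generates $X$, and put

$$\Delta(t):=\Bigl(1-\frac{I(M_t:U)}{t\ln2}\Bigr)^{+}.$$

Fix $N\ge4$. Consider times $t_1<\dots<t_N$ with $t_{i+1}\ge Nt_i$ and $t_N\le t_1^2$, where $t_1$ exceeds a bound that depends only on $N$ and on the process. We claim that

$$\sum_{i=1}^N\Delta(t_i)\;\le\;6. \tag{4}$$

Lemma 3.3 applies to every pair of these times. Let $R_i(m)$ be the union of the $N-1$ sets that it attaches to the state $m$ at time $t_i$. The measure of $R_i(m)$ is at most

$$N\,2^{2k_{t_i}-(1-2/N)t_i}\;\le\;2^{-(1-3/N)t_i}.$$

Outside an event of probability at most $N^2\rho(t_1)\le1/N$, at most one of the events $\{U\in R_i(M_{t_i})\}$ fails. Their probabilities $p_i$ therefore satisfy $\sum_ip_i\ge N-2$. Compare the joint law of $(M_{t_i},U)$ with the product of its marginals on the $i$-th event. The data processing inequality gives

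$$I(M_{t_i}:U)\;\ge\;p_i\,(1-3/N)\,t_i\ln2-\ln2.$$

Thus $\Delta(t_i)\le1-p_i+4/N$, and (4) follows.

Let $\Delta_a$ be the maximum of $\Delta(t)$ over $N^a\le t<N^{a+1}$. Applying (4) to maximizers shows that $\Delta_a+\Delta_{a+2}+\dots+\Delta_{a+2N-2}\le6$ for all large $a$. The sum of $1/t$ over each of these ranges is at most $1+\ln N\le2\ln N$. Consequently,

$$\frac1{\ln T}\sum_{t\le T}\frac{\Delta(t)}t\;\le\;\frac{12}N+o(1)\qquad(T\to\infty),$$

uniformly over all HMMs that generate $X$. Since $N$ is arbitrary, the left side tends to zero uniformly.

Finally, let an HMM generate $k$ independent copies, with data $U^1,\dots,U^k$. Discarding all outputs except those of one copy leaves an HMM of $X$ with the same state process. By independence of the copies,

$$H(M_t)\;\ge\;I(M_t:U^1,\dots,U^k)\;\ge\;\sum_{c=1}^kI(M_t:U^c).$$

So the positive part in (2) is at most the average of the $k$ corresponding values $\Delta(t)$. This proves (2). □

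## 3.3 Approximate generation

A machine with little memory misses an announcement with a probability that is only polynomially small in the block length. Over a polynomial number of blocks, such a mistake becomes likely.

*Proof of Theorem 3.1, part 3.* Write $\mathbb Q$ for the law of the HMM and $\bar H=\frac1T\sum_{t=1}^TH(M_t)$. Put $s=\lfloor T^{1/20}\rfloor$ and $n=\lfloor T/(5s)\rfloor$. It suffices to show, for large $T$, that $\bar H\le s/3000$ forces a total variation distance greater than $1/2$.

For some $a\in[1,s]$, the tuple $W=(M_{a+is})_{0\le i\le4n}$ satisfies $H(W)\le T\bar H/s\le ns/500$. By Markov's inequality, the set $\mathcal W$ of its values with probability at least $e^{-ns/50}$ has $\mathbb Q(W\in\mathcal W)\ge0.9$. Also $|\mathcal W|\le e^{ns/50}$.

The times $a+is$ delimit $4n$ blocks of length $s$, which we arrange in $n$ groups of four consecutive blocks. Call a data word *$w$-heavy* for a block if its probability in that block under $\mathbb Q(\,\cdot\mid W=w)$ exceeds $2^{-3s/4}$. Each block has at most $2^{3s/4}$ such words. Let $\mathcal A$ be the set of outputs with the following properties:

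- no group has its data in $G_sG_s$ and its last flag equal to $0$;
- at least $n/2$ groups have last flag $0$;
- for every $w\in\mathcal W$, fewer than $n/4$ blocks carry $w$-heavy data.

For the true process, the first property holds almost surely. The second fails with probability at most $0.02$. The third fails with probability at most $e^{ns/50}\,2^{4n}\,2^{-ns/16}=o(1)$. Hence $\mathbb P(\mathcal A)\ge0.9$.

Now condition $\mathbb Q$ on $W=w\in\mathcal W$, which makes the blocks independent. Call a group *good* if none of its blocks is $w$-heavy and its last flag is $0$. For the four blocks of a group, let $f_i(y)$ be the probability that block $i$ carries the data $y$ and meets its part of this requirement. Then $\|f_i\|_2^2\le2^{-3s/4}$. Put $\gamma=4^{-k_s}\ge s^{-18}/4$. Lemma 3.2, applied to $(f_1,f_2)$ and to $(f_3,f_4)$, gives

$$\mathbb Q(\text{good, data in }G_sG_s\mid w)\;\ge\;\gamma\,\mathbb Q(\text{good}\mid w)-2\cdot2^{-s/4}.$$

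Give a group the score $1$ if it is not good, $0$ if it is good with data in $G_sG_s$, and $1+\gamma$ otherwise. The scores are independent, and each has mean at most $1+4\cdot2^{-s/4}$. On $\mathcal A$, at least $n/4$ groups are good and no score vanishes. Markov's inequality for the product of the scores yields

$$\mathbb Q(\mathcal A\mid w)\;\le\;(1+4\cdot2^{-s/4})^n\,(1+\gamma)^{-n/4}\;=\;o(1),$$

because $n$ is of order $s^{19}$. Therefore $\mathbb Q(\mathcal A)\le0.2$ for large $T$, and the distance is at least $0.7$. □

# 4 When does a stationary generator exist?

## 4.1 Two thresholds

If the last $n$ symbols form a sufficient statistic, then they also form the state of a finite stationary HMM. We ask how far this assumption can be relaxed.

**Definition 4.1 (modulus of memory loss).** Suppose that $X$ has *full support*, that is, $P(w)>0$ for all words $w$. For $n\ge0$ put

$$\omega(n)\;:=\;\sup_{|w|\ge n}\;\sup_{u,v}\;\Bigl|\ln\frac{P(v\mid uw)}{P(v\mid w)}\Bigr|.$$

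For real numbers $\delta_0\ge\delta_1\ge\dots>0$, let $\mathcal C_\delta$ be the class of stationary finite-alphabet processes of full support with $\omega(n)\le\delta_n$ for all $n$.

**Theorem 4.2 (sharp thresholds).**

1. *Every process in $\mathcal C_\delta$ is generated by a stationary HMM with countably many states if and only if $\sum_{n\ge1}\delta_n/n<\infty$.*
2. *Every process in $\mathcal C_\delta$ has $C_{\mathrm{gen}}<\infty$ if and only if $\sum_{n\ge1}\delta_n<\infty$.*

*If either series diverges, then for every $\alpha>0$ the corresponding counterexample can be chosen ergodic, on four letters, and with $C_{\mathrm{pred}}<\alpha$.*

## 4.2 Constructing a generator

We first represent $\ln P$, up to a bounded error, by non-negative interactions on intervals of dyadic lengths. Averaging over positions gains a factor $1/L$ at length $L$, which is the source of the weak summability condition. We then use the random-cluster expansion of [Fortuin and Kasteleyn, 1972] to find regeneration times, in the spirit of [Berbee, 1989].

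**Lemma 4.3 (dyadic interactions).** *Let $X$ have full support, $\omega(0)<\infty$ and $\sum_j\omega(2^j)<\infty$. There are a function $V\ge0$ on words and constants $c,C$ such that*

$$Z(w):=\exp\Bigl(\sum_{I\subseteq[1,|w|]}V(w_I)-c|w|\Bigr)\qquad\text{satisfies}\qquad C^{-1}P(w)\le Z(w)\le CP(w), \tag{5}$$

*where $I$ runs over intervals. The numbers $v_k=\max_{|w|=k}V(w)$ vanish unless $k\in\{2,4,8,\dots\}$, and $v_{4L}\le2\omega(L)/L$ for $L=2^j$, $j\ge0$.*

*Proof.* For words $w_1,\dots,w_4$ of length $L=2^j$, define $\gamma_j(w_1w_2)=L^{-1}\ln P(w_2\mid w_1)$ and

$$\begin{aligned}\Psi_j(w_1w_2w_3w_4)&:=\gamma_{j+1}(w_1w_2w_3w_4)-\tfrac12\gamma_j(w_2w_3)-\tfrac12\gamma_j(w_3w_4)\\&\phantom{:}=\frac1{2L}\ln\frac{P(w_3\mid w_1w_2)\,P(w_4\mid w_1w_2w_3)}{P(w_3\mid w_2)\,P(w_4\mid w_3)}.\end{aligned}$$

Then $|\Psi_j|\le a_j:=\omega(L)/L$. Let $a=\max|\gamma_0|$. Put $V=\gamma_0+a$ on words of length $2$, $V=\Psi_j+a_j$ on words of length $2^{j+2}$, and $V=0$ otherwise. Let $c=a+\sum_ja_j$. The bounds on $v_k$ hold, and so $\sum_kkv_k<\infty$.

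Call a function $f$ on words almost additive, with defect $D$, if $|f(uv)-f(u)-f(v)|\le D$ for all $u,v$. In that case $\bar f(w)=\lim_kf(w^k)/k$ exists and $|f-\bar f|\le D$. The function $\ln P$ has defect $\omega(0)$, and $\ln Z$ has defect $\sum_kkv_k$. It is therefore enough to show that $\overline{\ln Z}=\overline{\ln P}$.

Let $x$ be the periodic sequence $\cdots www\cdots$. Let $\Gamma_j$ be the sum of $\gamma_j$ over the $|w|$ subwords of $x$ of length $2^{j+1}$ that start in one period. The corresponding sum of $\Psi_j$ is $\Gamma_{j+1}-\Gamma_j$. The added constants cancel against $c|w|$, so

$$\overline{\ln Z}(w)\;=\;\Gamma_0+\sum_{j\ge0}(\Gamma_{j+1}-\Gamma_j)\;=\;\lim_j\Gamma_j.$$

By almost additivity, every subword of $x$ of length $L$ has log-probability $L\,\overline{\ln P}(w)/|w|+O(1)$, where the error bound depends on $w$ but not on $L$. Hence $\Gamma_j\to\overline{\ln P}(w)$. □

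*Proof of sufficiency in Theorem 4.2.* By monotonicity, $\sum\delta_n/n<\infty$ implies $\sum_j\omega(2^j)<\infty$, so Lemma 4.3 applies. Expand

$$Z(w)\;=\;e^{-c|w|}\sum_{\mathcal I}\prod_{I\in\mathcal I}\bigl(e^{V(w_I)}-1\bigr), \tag{6}$$

where $\mathcal I$ runs over all sets of subintervals of $[1,|w|]$. All terms are non-negative. Call $t$ a *cut* if no member of $\mathcal I$ contains both $t$ and $t+1$. For non-empty $w$, let $q(w)$ be the part of (6) without cuts in $[1,|w|-1]$. Decomposing at the cuts gives

$$Z(w)=\sum q(w_1)\cdots q(w_k),$$

summed over all factorizations of $w$ into non-empty words.

Let $Z_n$ and $q_n$ be the sums of $Z$ and $q$ over the words of length $n$. By (5), $C^{-1}\le Z_n\le C$. For $0<z<1$, the generating functions therefore satisfy

$$0\;<\;1-\sum_nq_nz^n\;=\;\Bigl(\sum_nZ_nz^n\Bigr)^{-1}\;\le\;C(1-z).$$

Thus $q$ is a probability distribution on words, with finite mean length $\lambda$.

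Consider the HMM that repeatedly draws a word from $q$ and spells it out. Its states are the pairs $(w,i)$ with $q(w)>0$ and $0\le i<|w|$. It is irreducible, with stationary distribution $q(w)/\lambda$, so its stationary output law $P^*$ is ergodic. With probability $1/\lambda$ a new word begins at time $1$. Hence

$$P^*(w)\;\ge\;Z(w)/\lambda\;\ge\;P(w)/(C\lambda)\qquad\text{for all }w.$$

A stationary law that is absolutely continuous with respect to an ergodic law coincides with it. So $P=P^*$, which proves sufficiency in part 1.

Now assume $\sum\delta_n<\infty$, so that $\sum_kk^2v_k<\infty$. It suffices to prove $\sum_nn^2q_n<\infty$. For then the word length in the stationary state has finite mean, and there are at most $n|\mathsf D|^n$ states with word length $n$. The state entropy is then finite.

Include each finite interval $I\subseteq\mathbb N$ independently with probability $1-e^{-v_{|I|}}$, and let $\tau\ge1$ be the first cut. The cuts form a renewal process, and $n$ is a cut with probability

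$$r_n=\exp\Bigl(-\sum_k\min\{n,k-1\}\,v_k\Bigr).$$

These numbers decrease to a limit $r_\infty>0$, and $\sum_n(r_n-r_\infty)\le\sum_kk^2v_k$. The renewal theorem gives $r_\infty\mathbb E\tau=1$. Subtracting this from the identity $\sum_{k=0}^nr_{n-k}\mathbb P(\tau>k)=1$, we obtain

$$r_\infty\sum_{k>n}\mathbb P(\tau>k)\;=\;\sum_{k=0}^n(r_{n-k}-r_\infty)\,\mathbb P(\tau>k).$$

The right side is summable in $n$. Hence $\mathbb E\tau^2<\infty$.

Finally, normalize the terms of (6) to a distribution on the pairs $(w,\mathcal I)$ with $|w|=N$. Given $w$, the intervals are present independently, with probabilities $1-e^{-V(w_I)}\le1-e^{-v_{|I|}}$. For $k<N$, the probability of having no cut in $[1,k]$ is therefore

$$\sum_{k<n\le N}q_n\,\frac{Z_{N-n}}{Z_N}\;\le\;\mathbb P(\tau>k).$$

Letting $N\to\infty$ gives $\sum_{n>k}q_n\le C^2\,\mathbb P(\tau>k)$. Thus $\sum_nn^2q_n<\infty$. □

## 4.3 Why the thresholds cannot be improved

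We construct a flagged process in which tests of length about $2^j$ bias the flag by a small amount $\eta_j$. The tests are chosen so that any generator must make excursions of length at least $2^j$ away from its common states, at a rate of at least a constant times $\eta_j2^{-j}$. Tests of nearby scales will hardly overlap. Their costs to the generator then add up, while their contributions to $\omega$ do not.

**The amplitudes.** We may assume $\delta_n\to0$. Otherwise we replace $\delta_n$ by $\min\{\delta_n,1/\ln(n+2)\}$, for which both series diverge. Put

$$L_j=2^j,\qquad\ell_j=32L_j,\qquad\beta_j=\delta_{\ell_j}/8.$$

We use the following fact, obtained by interchanging two sums: if $c_i\downarrow0$, $b\ge2$ and $\sum b^ic_i=\infty$, then $\sum b^i(c_i-c_{i+1})=\infty$.

- For part 1, assume $\sum\delta_n/n=\infty$. Cauchy condensation, applied twice, gives $\sum_g4^g\beta_{4^{g+1}}=\infty$. Put $\eta_j=\beta_{4^{g+1}}-\beta_{4^{g+2}}$ for $4^g\le j<4^{g+1}$. Then $\sum\eta_j=\infty$.
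- For part 2, assume $\sum\delta_n=\infty$, so that $\sum2^j\beta_j=\infty$. Put $\eta_j=\beta_j-\beta_{j+1}$. Then $\sum2^j\eta_j=\infty$.

In both cases, telescoping shows that

$$\eta_{j_1}+\eta_{j_2}+\cdots\;\le\;\beta_{j_1}\qquad\text{whenever }j_{i+1}>4j_i\text{ for all }i. \tag{7}$$

Call $j$ *active* if $j\ge j_0$ and $\eta_j\ge4^{-j}$. The relevant series still diverges when restricted to active scales, and we use only these. The constant $j_0$ is taken so large that $\beta_{j_0}\le1/4$ and that the asymptotic estimates below hold. Put $N_j=\lceil3/\eta_j\rceil$ and $n_j=N_j\ell_j$. Then

$$n_j\;\le\;128L_j/\eta_j\;\le\;L_j^4. \tag{8}$$

**The form of the process.** A *pattern* of scale $j$ is a possible value of

$$Y_j:=\bigl(U_{[1,n_j]},\,F_{\ell_j},F_{2\ell_j},\dots,F_{n_j}\bigr).$$

Its data consist of $N_j$ consecutive *pieces* of length $\ell_j$, and each piece comes with one flag value. We will choose sets $\mathcal H_j$ of at most $32^{L_j}$ patterns with two properties.

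**(A)** The data subwords of length $\ell_j/2$, taken at all positions of all patterns in $\mathcal H_j$, are pairwise distinct.

**(B)** If $i<j\le4i$, then no data word of length $\ell_i/2$ occurs both in a pattern of $\mathcal H_i$ and in a pattern of $\mathcal H_j$.

The patterns of $\mathcal H_j$ have at most $64^{L_j}$ data positions in total. Every piece of every pattern in $\mathcal H_j$ is now declared a test of scale $j$, with its two halves as the singleton sets $A$ and $B$. The flags are defined by

$$2\,\mathbb P(F_t=f\mid U)\;=\;1+\sum_{\text{pieces firing at }t}\pm\,\eta_j. \tag{9}$$

Here $j$ is the scale of the piece. The sign is negative if $f$ is the flag value that comes with the piece, and positive otherwise.

**Lemma 4.4 (bounded overlap).** *Assume (A) and (B). Fix a data sequence and a site. The amplitudes of all firings of scale at least $j$ whose windows contain that site sum to at most $2\beta_j$. Consequently, (9) defines a process in $\mathcal C_\delta$.*

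*Proof.* A window of scale $i$ that contains the site also contains the interval of length $\ell_i/2$ that starts there, or the one that ends there. Consider firings of the first kind. By (A) there is at most one per scale. By (B) their scales have ratios greater than $4$. By (7) their amplitudes sum to at most $\beta_j$. The second kind is treated in the same way.

In particular, the right side of (9) lies in $[1/2,3/2]$. So the process is well defined and has full support.

Take two infinite pasts that agree in their last $n$ symbols, and continue both by a word $v$. The conditional probability of $v$ is $4^{-|v|}$ times a product of factors (9). A test can fire at a positive time for only one of the two pasts only if its window contains the site $-n$. Let $j$ be the least scale with $\ell_j>n$. The amplitudes of these firings sum to at most $4\beta_j$. Since $\ln$ is $2$-Lipschitz on $[1/2,3/2]$, the two log-probabilities differ by at most $8\beta_j\le\delta_n$. Both $P(v\mid uw)$ and $P(v\mid w)$ are averages over pasts that end in $w$. Hence $\omega(n)\le\delta_n$. □

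The weight of this family of tests is at most $\sum_{j\ge j_0}64^{L_j}\ell_j^2\,2^{1-16L_j}$. For large $j_0$, Propositions 2.3 and 2.5 therefore give $C_{\mathrm{pred}}<\alpha$.

**The choice of patterns.** We proceed by induction over the active scales, and write $L,\ell,n$ for $L_j,\ell_j,n_j$. Let $P'_j$ be the law of $Y_j$ in the process that uses only the scales below $j$.

An *array* is a collection of numbers $\mu(a)$ and $q(a,w,b)$ in $[0,1]$, indexed by $a,b\in[1,2^L]$ and by the words $w$ over $\mathsf D$ with $1\le|w|\le L$. It has at most $2\cdot16^L$ entries. It defines a function on patterns by

$$Q(y):=\sum\mu(a_0)\,q(a_0,w_1,a_1)\cdots q(a_{k-1},w_k,a_k), \tag{10}$$

where the sum runs over all sequences for which $w_1\cdots w_k$ has length $n$ and shows the pattern $y$. Call an array *rounded* if its entries are multiples of $32^{-L}$. There are at most $\exp(17^L)$ rounded arrays. Our last requirement is the following.

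**(C)** For every rounded array, if the set $\{y\mid Q(y)\ge P'_j(y)/2\}$ has $P'_j$-measure at least $2/5$, then it meets $\mathcal H_j$.

To satisfy all three requirements, draw $32^L$ independent patterns from $P'_j$ and delete those that violate (B) with respect to the earlier scales. The data of each sample are uniform. Two subwords of length $16L$ at different positions agree with probability $2^{-16L}$, even if they overlap. Hence (A) fails with probability at most $64^{2L}2^{-16L}=2^{-4L}$.

A sample is deleted with probability at most $L^4\sum_{i\ge j/4}64^{L_i}2^{-16L_i}\le1/15$. So each sample survives and lies in a given set from (C) with probability at least $1/3$. Hence (C) fails with probability at most $\exp(17^L)(2/3)^{32^L}$. The two failure probabilities sum to less than one, so a suitable $\mathcal H_j$ exists. This completes the construction.

**Lemma 4.5 (long excursions).** *Suppose that a stationary HMM generates this process. For a set $\mathsf K$ of states, put $e_{\mathsf K}(r)=\mathbb P(M_0\in\mathsf K,\ M_1,\dots,M_r\notin\mathsf K)$. If $j$ is active, $|\mathsf K|\le2^{L_j}$ and $\mu(\mathsf K)\ge0.95$, then*

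$$L_j\,e_{\mathsf K}(L_j)\;\ge\;\eta_j/1000.$$

*Proof.* Let $P_j$ be the true law of $Y_j$. Its total variation distance from $P'_j$ is at most the probability that a test of scale at least $j$ fires in $[1,n]$. This is at most $n\sum_{i\ge j}64^{L_i}2^{-32L_i}\le0.01$.

We first show that

$$P_j(y)\;\le\;e^{-1}P'_j(y)\qquad\text{for }y\in\mathcal H_j. \tag{11}$$

Let $U_{[1,n]}$ equal the data of $y$, and consider (9) at the times $\ell,2\ell,\dots,n$ with the flag values of $y$.

- The scales below $j$ give the same factors as in $P'_j$. These lie in $[1/2,3/2]$ and are determined by $y$.
- Scale $j$ subtracts $\eta_j$ from each factor.
- No test with a scale in $[j+1,4j]$ fires at these times, by (B).
- Windows of larger scale are longer than $n$ by (8), so they contain site $1$. Their amplitudes sum to at most $1/2$ by Lemma 4.4.

Whatever the earlier data are, the ratio of the two products is at most $\exp(-\frac23N_j\eta_j+1)\le e^{-1}$. This proves (11).

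Let $\mathcal E$ be the event that $M_0,M_n\in\mathsf K$ and that successive visits to $\mathsf K$ during $[0,n]$ are at most $L$ steps apart. Suppose that $\mathbb P(\mathcal E)\ge3/4$. Label the states of $\mathsf K$ by numbers in $[1,2^L]$. Then $\mathbb P(Y_j=y,\,\mathcal E)$ has the form (10), where $q(a,w,b)$ is the probability that, starting in $a$, the first return to $\mathsf K$ occurs in $b$ after the output $w$.

Round all entries down to multiples of $32^{-L}$. This amounts to killing the run with probability at most $2\cdot16^L32^{-L}$ at the start and in each of at most $n$ excursions. The resulting $Q$ satisfies $Q\le P_j$ and has total mass at least $0.74$. With $G=\{y\mid Q(y)\ge P'_j(y)/2\}$ we obtain

$$0.73\;\le\;\sum_y\min\{Q(y),P'_j(y)\}\;\le\;\tfrac12+\tfrac12P'_j(G).$$

By (C), $G$ contains some $y\in\mathcal H_j$. Then $P'_j(y)/2\le Q(y)\le P_j(y)$, which contradicts (11).

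Thus $\mathcal E$ fails with probability at least $1/4$. The two endpoint conditions account for at most $0.1$, and the long gaps for at most $n\,e_{\mathsf K}(L)$. Hence $n\,e_{\mathsf K}(L)\ge0.15$, and (8) gives the claim. □

*Proof of necessity in Theorem 4.2.* Suppose that a stationary HMM generates the process just constructed. The function $e_{\mathsf K}$ is non-increasing. By stationarity and decomposition according to the last visit to $\mathsf K$,

$$\sum_{r\ge1}e_{\mathsf K}(r)\;\le\;1-\mu(\mathsf K). \tag{12}$$

For part 1, fix a finite $\mathsf K$ with $\mu(\mathsf K)\ge0.95$. By (12), $\sum_j2^je_{\mathsf K}(2^j)<\infty$. Lemma 4.5 applies to all large active $j$. It shows that $\sum\eta_j$ converges over the active scales, a contradiction.

For part 2, let $\mathsf K_j$ consist of the $2^{L_j}$ most probable states, or of all states if there are fewer. For large active $j$, (12) and Lemma 4.5 give

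$$1-\mu(\mathsf K_j)\;\ge\;L_j\,e_{\mathsf K_j}(L_j)\;\ge\;\eta_j/1000.$$

Every state outside $\mathsf K_j$ has probability at most $2^{-L_j}$. Therefore

$$\frac{H(M_0)}{\ln2}\;\ge\;\sum_{j\ge1}2^{j-1}\,\mathbb P\bigl(-\log_2\mu(M_0)\ge2^j\bigr)\;=\;\infty.\qquad\square$$

# 5 Conclusions

Allowing a random memory state leads to two different questions: how much has to pass from the past to the future at one time, and how much a running machine has to hold. Their answers agree for Markov chains. In general, the first can be arbitrarily small while the second is, at almost all times in the logarithmic sense, essentially the whole output. This is consistent with the propositions of [Löhr and Ay, 2008]. The generator in our predictive model starts with very little entropy, but Theorem 3.1 forces that entropy to grow.

For processes of full support, uniform loss of memory restores the existence of stationary generators, and Theorem 4.2 gives the exact rates that are needed. These thresholds concern the classes $\mathcal C_\delta$. They are not necessary conditions for an individual process.

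We have not optimized the exponent $1/21$ for approximate generation. The largest exponent compatible with $C_{\mathrm{pred}}<\infty$ remains to be determined.

# A Appendix: Generation with quantum memory

A *stationary quantum generator* of $X$ consists of a separable Hilbert space, operators $K_a$, $a\in\mathsf D$, with $\sum_aK_a^*K_a=1$, and a density operator $\sigma=\sum_aK_a\sigma K_a^*$. It is required that $P(w)=\operatorname{tr}(K_w\sigma K_w^*)$, where $K_w=K_{w_n}\cdots K_{w_1}$. Its memory is the von Neumann entropy of $\sigma$.

Quantum models can use less memory than the causal states [Gu et al., 2012], and bounds that compare them with arbitrary classical generators are given in [Zonnios et al., 2024]. Below we use the usual square-root model, whose entropy is the entanglement between past and future [Yang et al., 2018].

**Proposition A.1 (one splitting suffices).** *If $X$ has a countably valued splitting variable $S$ that is a function of $X_{\mathbb Z}$, then it has a stationary quantum generator with memory at most $H(S)$.*

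*Proof.* Let $\nu^-$ and $\nu^+$ be the laws of past and future, and let $\pi_1\ge\pi_2\ge\cdots$ be the probabilities of the values of $S$. The joint law has a density

$$f(x,y)=\sum_i\pi_i\,a_i(x)\,b_i(y)$$

with respect to $\nu^-\otimes\nu^+$, where $a_i$ and $b_i$ are the conditional densities of past and future. In $L^2(\nu^+)$ define

$$\psi_x:=\sqrt{f(x,\cdot)},\qquad\sigma:=\int|\psi_x\rangle\langle\psi_x|\,\nu^-(\mathrm dx),\qquad(K_a\psi)(y):=\sqrt{\mathbb P(X_0=a\mid X_{\mathbb N}=y)}\;\psi(ay).$$

By stationarity, $\|K_w\psi\|^2$ is the integral of $|\psi|^2$ over the futures that begin with $w$. Moreover, $K_a\psi_x=\sqrt{P(a\mid x)}\,\psi_{xa}$ for almost every $x$. These two identities give the normalization, the word probabilities and the invariance of $\sigma$.

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\sigma$ are the squared singular values of the kernel $\sqrt f$. Since $S$ is a function of $X_{\mathbb Z}$, the summands of $f$ have disjoint supports up to null sets. Hence $\sqrt f=\sum_i\sqrt{\pi_i}\,\sqrt{a_i}\otimes\sqrt{b_i}$ is an orthogonal sum of rank-one kernels. Truncating it and using the Eckart–Young theorem gives $\sum_{i>r}\lambda_i\le\sum_{i>r}\pi_i$ for all $r$. Since $-\ln\pi_i$ is non-decreasing, this and Gibbs' inequality yield

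$$-\sum_i\lambda_i\ln\lambda_i\;\le\;-\sum_i\lambda_i\ln\pi_i\;\le\;-\sum_i\pi_i\ln\pi_i\;=\;H(S).\qquad\square$$

By Proposition 2.5, the process of Theorem 3.1 therefore has an exact stationary quantum generator, on an infinite-dimensional space, with memory less than $\alpha$. All its classical countable-state generators obey (2).
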